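# The Simulation Cost of Exploiting Common Input Data in Linear Input-Output Uncertainty Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Systems simulated with the same estimated input model share its error. The input-output uncertainty comparisons (IOU-C) of Song and Nelson use this fact to discard inferior systems, but the gradients that describe the shared error must themselves be learned by simulation. We bound this cost in the first-order model behind IOU-C. There are $k$ black-box systems with means linear in $p$ input parameters, Gaussian estimation error, and independent Gaussian simulation errors of known variance $\sigma^2$. The design may be $\rho\ge1$ times as wide as the sampling distribution of the parameter estimate. A procedure must retain the real-world best system and discard any system that a mixture of $s$ others beats by $\Delta$ at every parameter value. With $\Lambda=\min\{p,s\log k\}$, we show that order

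$$\Lambda+\frac{\sigma^2}{\Delta^2}\left\{\log k+\frac{\Lambda(\Lambda+\log k)}{\rho^2}\right\}$$

runs per system suffice at a fixed confidence level. Apart from the additive $\Lambda$, this many are necessary for nonsequential procedures if $k\ge s^{10}$. They are necessary for fully sequential procedures if $\log k\le p$ and either $s=1$ or $k\ge p^{10}$. For $s=\rho=1$, $\log k\le p$ and $\Delta\le\sigma$, the optimal budget has order $\log^2k$ in units of $\sigma^2/\Delta^2$, whereas all-in IOU-C needs at least order $kp^2$.

*Key words:* input uncertainty, common input data effect, multiple comparisons with the best, minimax lower bounds

## 1. Introduction

When $k$ systems are compared under one fitted input model, the error in the fit affects all of them. If two systems respond to it in the same way, the error cancels from their difference, and simulation can rank them however little real-world data are available. Song and Nelson (2019) call this the common-input-data (CID) effect. Their IOU-C procedures exploit it to shorten multiple comparisons with the best (MCB).

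To use a cancellation, a procedure must first detect it. IOU-C does so by regressing each system's output on all $p$ input parameters. Its plug-in version ignores the error in the fitted gradients. Its all-in version guards against that error with a confidence region of dimension $(k-1)p$, and is conservative. *We ask how much simulation any valid procedure needs in order to exploit the CID effect.*

Earlier work falls into three groups. The first designs comparisons under input uncertainty. Gonzalez et al. (2024) extend IOU-C to nonparametric input models; see also arXiv:2511.04457. Wu et al. (2024) use common inputs for sequential elimination as new data arrive. These procedures compare systems in pairs.

The second group reduces the effort of quantifying input uncertainty for one system. Lam and Qian (2022) enlarge the input perturbations by subsampling, and Lam (2022) obtains valid intervals from very few resamples. He and Lam (2024) study optimal intervals for a fixed number of black-box evaluations. With one output, there is no need to search for the systems whose errors cancel.

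The third group studies noisy linear measurements. It includes lower bounds for adaptive sensing (Arias-Castro et al. 2013), testing convex hypotheses (Blanchard et al. 2018), and linear bandits (Maiti et al. 2026; arXiv:2612.11476). Our problem combines such measurements with an input error that they cannot reduce. We know of no earlier lower bound for the resulting cost in $k$ and $p$.

Within the linear Gaussian model, our contributions are as follows.

1. We bound from below the runs per system needed to discard a system dominated by a mixture of $s$ others. The bound grows with the *square* of $\Lambda=\min\{p,s\log k\}$. It covers fully sequential designs when $s=1$ or $k\ge p^{10}$, and nonsequential designs when $k\ge s^{10}$.
2. We give a single-stage procedure with finite-sample MCB coverage. Up to constants and an additive $O(\Lambda)$, it is optimal in these cases, provided that $\log k\le p$ when sequential designs are allowed.
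3. We measure how far both IOU-C procedures are from this optimum. We also show that they can retain a system that is never optimal, even with unlimited simulation.

The procedure uses random subspace embeddings (Sarlós 2006). The lower bound borrows soft covering (Wyner 1975), the structure of sparse superposition codes (Joseph and Barron 2012), and the hybrid argument of cryptography. The main technical step is to make soft covering work when the measurements are chosen sequentially and may depend on the codebook.

Section 2 gives an example and Section 3 sets up the problem. Section 4 presents the procedure and Section 5 the lower bounds. Section 6 returns to IOU-C. Proofs are in Sections EC.1–EC.5.

## 2. Illustration

In their inventory example, Song and Nelson note that a policy that is optimal at no value of the demand rate can be ruled out without knowing the rate. Pairwise comparisons capture only part of this idea. Consider three systems with means

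$$\eta_1(\theta)=-\Delta,\qquad \eta_2(\theta)=b\theta,\qquad \eta_3(\theta)=-b\theta,$$

where larger is better and $b,\Delta>0$. The true parameter is $0$, and its estimate is $Z\sim \mathrm N(0,1)$. System 1 is at least $\Delta$ below the best at every $\theta$.

Give IOU-C exact gradients and no simulation error. Its widths then satisfy $\Pr\{bZ\le w_{12},-bZ\le w_{13}\}\ge1-\alpha$. It retains system 1 when $bZ<w_{12}-\Delta$ and $-bZ<w_{13}-\Delta$. This has probability at least $1-\alpha-\Delta/b$, which is nearly $1-\alpha$ for large $b$.

Yet the *average* of systems 2 and 3 exceeds system 1 by exactly $\Delta$, with no input uncertainty. We therefore allow a system to be compared with a mixture of the others.

## 3. Framework for Measuring Simulation Cost

We take Song and Nelson's linear approximation (5) and normal approximation (6) to be exact. Parameters are measured in standard errors: they are multiplied by $\sqrt m\,\Sigma^{-1/2}$, where $m$ is the real-world sample size and $\Sigma/m$ is the known covariance of the estimate.

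**Assumption 1.**

(i) System $i\in\{1,\dots,k\}$, $k\ge2$, has mean $\eta_i(\theta)=a_i+\beta_i^\top\theta$ for $\theta\in\mathbb R^p$. The $a_i$, the $\beta_i$ and the true parameter $\theta^c$ are unknown and unrestricted.

(ii) The real-world data provide $\widehat\theta=\theta^c+Z$, where $Z\sim\mathrm N(0,I_p)$.

(iii) A run of system $i$ at displacement $x$ reveals only $\eta_i(\widehat\theta+x)$ plus an independent $\mathrm N(0,\sigma^2)$ error, with $\sigma>0$ known.

Fix $0<\alpha\le1/4$ and $\rho\ge1$. A *$(B,\rho)$-procedure* makes at most $B$ runs of each system and returns a subset $\mathcal I$ of the systems. For each system, its displacements satisfy

$$\sum_t\|x_t\|^2\le\rho^2pB. \tag{1}$$

IOU-C draws its displacements from $\mathrm N(0,I_p)$, which corresponds to $\rho\approx1$.

A procedure may randomize, and may choose each system and displacement using everything observed so far. It is *nonsequential* if its runs are chosen independently of $\widehat\theta$ and of the outputs. It is *valid* if $\Pr\{i\in\mathcal I\}\ge1-\alpha$ whenever $i$ is the unique best system at $\theta^c$.

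Let $\mathcal M_i(s)$ be the set of probability vectors supported on at most $s$ systems other than $i$. A subscript $\lambda$ denotes a weighted average, as in $\eta_\lambda=\sum_\ell\lambda_\ell\eta_\ell$. System $i$ is *$(s,\Delta)$-dominated* if some $\lambda\in\mathcal M_i(s)$ satisfies

$$\eta_\lambda(\theta)\ge\eta_i(\theta)+\Delta\quad\text{for all }\theta .$$

This forces $\beta_\lambda=\beta_i$, so the CID effects cancel exactly. A procedure has *resolution $(s,\Delta)$* if $\Pr\{i\in\mathcal I\}\le\alpha$ whenever $i$ is $(s,\Delta)$-dominated.

The case $s=1$ is the one most favorable to IOU-C. The case $s=p+1$ covers every system that is at least $\Delta$ below the best at every $\theta$. Indeed, linear programming duality gives

$$\min_\theta\max_{\ell\ne i}\{\eta_\ell(\theta)-\eta_i(\theta)\}=\max\{a_\lambda-a_i:\lambda\in\mathcal M_i(k-1),\ \beta_\lambda=\beta_i\},$$

and a basic optimal solution has at most $p+1$ nonzero entries. This is the familiar equivalence between never being a best response and being dominated by a mixed strategy (Pearce 1984).

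Throughout, $c$ and $C$ denote positive absolute constants, and

$$\Lambda=\min\{p,s\log k\},\qquad \Psi=\frac{\sigma^2}{\Delta^2}\left\{\log k+\frac{\Lambda(\Lambda+\log k)}{\rho^2}\right\}.$$

## 4. Computing Confidence Interval Widths

The input error in comparing $i$ with $\lambda$ is $(\beta_i-\beta_\lambda)^\top Z$. It can be bounded, for all comparisons at once, from the responses in $O(\Lambda)$ random directions. Set

$$z=\min\left\{\sqrt p+\sqrt{2\log(6/\alpha)},\ \sqrt s+\sqrt{2\log(6k^{s+1}/\alpha)}\right\},$$

$R=\lceil4z^2\rceil$ and $t=\sqrt{2\log(6k/\alpha)}$. For an integer $n\ge1$, let $B=2Rn$ and

$$\omega_1=\frac{\sigma t}{\sqrt B},\qquad \omega_2=\frac{2\sigma\sqrt R(\sqrt R+t)}{\rho\sqrt B},\qquad\omega=\omega_1+\omega_2 .$$

**Mixture Comparisons Procedure**

1. Draw an $R\times p$ standard Gaussian matrix $G$ with rows $g_j^\top$. If $\|G\|_F^2>4Rp$, stop and return all systems, with unbounded intervals.
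2. Run every system $n$ times at each of the $2R$ displacements $\pm\rho g_j/2$.
3. Let $\bar Y_i$ be the mean of all outputs of system $i$. Let $U_i\in\mathbb R^R$ have $j$th entry $(\bar Y_{ij}^+-\bar Y_{ij}^-)/\rho$, where $\bar Y_{ij}^\pm$ is the mean output at $\pm\rho g_j/2$.
4. **(Interval widths)** For $\lambda\in\mathcal M_i(s)$, set $w_{i\lambda}=\|U_i-U_\lambda\|+2\omega$.
5. Return
$$D_i^-=\min_{\ell\ne i}(\bar Y_i-\bar Y_\ell-w_{i\ell}),\qquad D_i^+=\min_{\lambda\in\mathcal M_i(s)}(\bar Y_i-\bar Y_\lambda+w_{i\lambda}),$$
and $\mathcal I=\{i:D_i^+\ge0\}$.

**THEOREM 1.** *Under Assumption 1, this is a nonsequential $(B,\rho)$-procedure. With probability at least $1-\alpha$, the following hold for all $i$ and all $\lambda\in\mathcal M_i(s)$:*

*(a) $\eta_i(\theta^c)-\max_{\ell\ne i}\eta_\ell(\theta^c)\in[D_i^-,D_i^+]$;*

*(b) $w_{i\lambda}\le4z\|\beta_i-\beta_\lambda\|+4\omega$;*

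*(c) $i\notin\mathcal I$ if $\eta_\lambda(\theta^c)-\eta_i(\theta^c)>8z\|\beta_i-\beta_\lambda\|+8\omega$.*

*In particular, the procedure is valid. It has resolution $(s,\Delta)$ for some $B\le C_\alpha(\Lambda+\Psi)$, where $C_\alpha$ depends only on $\alpha$.*

Part (c) shows that approximate cancellation is enough. The proof allows any correlation across systems, so common random numbers may be used. For $s=1$, Step 5 takes $O(k^2R)$ operations. For $s=p+1$, the proof allows mixtures of any support size, and each $D_i^+$ is then the value of a second-order cone program.

**Remark.** If the gradients were known, we could simulate only at $\widehat\theta$ and discard $i$ when some $\lambda$ with $\beta_\lambda=\beta_i$ has $\bar Y_\lambda-\bar Y_i>2\omega_1$. This is valid, and has resolution $(s,\Delta)$ for every $s$ once $4\omega_1<\Delta$. The term of $\Psi$ that involves $\Lambda$ is therefore the cost of not knowing the gradients.

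## 5. Lower Bounds on Simulation Effort

**THEOREM 2.** *Under Assumption 1, let $\alpha\le1/4$ and $\rho\ge1$, and consider any valid $(B,\rho)$-procedure with resolution $(s,\Delta)$.*

*(a) We have $B\ge\sigma^2\log k/(4\Delta^2)$, even if the gradients are known.*

*(b) Suppose that (i) $s=1$, or (ii) $k\ge p^{10}$, or (iii) the procedure is nonsequential and $k\ge s^{10}$. Then*

$$B\ge c\,\frac{\sigma^2\Lambda^2}{\rho^2\Delta^2}.$$

*(c) If the procedure is nonsequential, then*

$$B\ge c\,\frac{\sigma^2\min\{p,\log k\}\log k}{\rho^2\Delta^2}.$$

Part (a) is a standard bound, included for completeness. If $\log k\le p$, then $\Lambda\ge\log k$. Otherwise $\Lambda=p$. Combining the three parts gives the following.

**COROLLARY 1.** *In the setting of Theorem 2, $B\ge c\Psi$ for nonsequential procedures if $k\ge s^{10}$. The same holds for all procedures if $\log k\le p$ and either $s=1$ or $k\ge p^{10}$.*

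The two factors of $\Lambda$ in part (b) have different sources. First, the dominating mixture is hidden among $e^{c\Lambda}$ candidates, so simulation must supply order $\Lambda$ units of information about a gradient. Second, until the mixture is found, the real-world data can conceal a shift of order $\sqrt\Lambda$ standard errors along that gradient. Gradients as small as $\Delta/\sqrt\Lambda$ can therefore change which system is best. A run gives information of order only $\rho^2\Delta^2/(\sigma^2\Lambda)$ about such a gradient.

Two lemmas make this precise. Let $\gamma=\mathrm N(0,I_p)$. The first controls a posterior density when the design is itself random.

**LEMMA 1.** *Let $\xi\sim\gamma$. Suppose that, given a history $H$, $\xi$ has law $\mathrm N(\mu,(I+A)^{-1})$. Here $\mu$ and $A\succeq0$ may depend on $H$, and $\operatorname{tr}A\le J$ for a constant $J$. Let $L$ be the density of this law with respect to $\gamma$. Then $\mathrm E\int L^{3/2}d\gamma\le e^{2J}$.*

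The second bounds the effect, in total variation (TV), of drawing $\xi$ from a different distribution.

**LEMMA 2.** *In Lemma 1, let $Q$ be the law of $H$. Let $\nu$ be a probability measure determined by $H$, and let $P$ be a law with $dP/dQ=\int L\,d\nu$. Suppose that $D>0$ satisfies*

$$\mathrm E_Q\left|\int\min(L,T)\,d(\gamma-\nu)\right|\le TD\quad\text{for all }T>0. \tag{2}$$

*Then $\mathrm{TV}(P,Q)\le2e^{4J/3}D^{1/3}$.*

## 6. Comparison with Plug-in and All-in IOU-C

**PROPOSITION 1.** *Under Assumption 1, run IOU-C with $\alpha\le1/4$, known $\sigma$, a fixed full-rank regression design of $B$ points satisfying (1), and any number of further replications at $\widehat\theta$. Resolution $(1,\Delta)$ requires $B\ge c\,kp^2\sigma^2/(\rho^2\Delta^2)$ for the all-in version, and $B\ge c\,p\sigma^2/(\rho^2\Delta^2)$ for the plug-in version.*

**Table 1.** Runs per system in units of $\sigma^2/\Delta^2$, for fixed $\alpha$, $\rho=1$, $\log k\le p$ and $\Delta\le\sigma$.

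| Procedure | $s=1$ | $s=p+1$, with $k\ge\max\{3,p^{10}\}$ |
|---|---|---|
| Optimal, gradients known | $\Theta(\log k)$ | $\Theta(\log k)$ |
| Optimal, gradients unknown | $\Theta(\log^2k)$ | $\Theta(p^2)$ |
| Plug-in IOU-C | $\Omega(p)$ | fails even with exact simulation |
| All-in IOU-C | $\Omega(kp^2)$ | fails even with exact simulation |

In this range, the dependence on $p$ can be removed entirely from pairwise comparisons, but an extra factor of $\log k$ cannot. Discarding every system that is never within $\Delta$ of the best costs order $p^2$, even for polynomially many systems and sequential designs.

The real-world sample size enters through $\rho$. If the design has root-mean-square radius $r_0$ in the norm $\|\Sigma^{-1/2}\cdot\|$ on the original parameters, then $\rho^2=mr_0^2/p$. For $\log k\le p$, the gradient term of $\Psi$ stops dominating once $mr_0^2$ reaches order $p\Lambda^2/\log k$. This threshold is $p\log k$ for $s=1$ and $p^3/\log k$ for $s=p+1$.

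These results have limits. Theorem 1 needs exact linearity, and we have not optimized constants or run experiments. Theorem 2 concerns a cap on the runs of each system, as in IOU-C, and does not cover gradient estimators that look inside the simulator. We do not determine the optimal budget outside the ranges in Corollary 1.

# Electronic Companion

## EC.1. Proof of Theorem 1

Step 1 ensures (1), since $2n(\rho^2/4)\|G\|_F^2\le\rho^2pB$.

Every vector $d=\beta_i-\beta_\lambda$ lies in one of at most $k^{s+1}$ fixed subspaces of dimension at most $s$. It also lies in the single subspace $\mathbb R^p$. Use whichever family attains the minimum defining $z$.

A standard Gaussian vector in $\mathbb R^r$ has norm above $\sqrt r+y$ with probability at most $e^{-y^2/2}$. For an $R\times r$ standard Gaussian matrix with $r\le R$, the same probability bound holds for each of two events: its largest singular value exceeds $\sqrt R+\sqrt r+y$, or its smallest falls below $\sqrt R-\sqrt r-y$ (Davidson and Szarek 2001, Theorem II.13). By union bounds, each of the following fails with probability at most $\alpha/6$:

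1. $|d^\top Z|\le z\|d\|$ for all such $d$.
2. $\|Gd\|\ge(\sqrt R-z)\|d\|\ge z\|d\|$ for all such $d$.
3. $\|Gd\|\le(\sqrt R+z)\|d\|\le4z\|d\|$ for all such $d$.
4. $\|G\|_F^2\le4Rp$.
5. $|\bar Y_i-\eta_i(\widehat\theta)|\le\omega_1$ for all $i$.
6. $\|U_i-G\beta_i\|\le\omega_2$ for all $i$.

Item 4 uses $e^{-Rp/2}\le e^{-2z^2}\le\alpha/6$. Item 5 uses the symmetry of the design. Item 6 uses $U_i-G\beta_i\sim\mathrm N(0,4R\sigma^2I_R/(\rho^2B))$.

When all six hold, $|d^\top Z|\le\|Gd\|\le\|U_i-U_\lambda\|+2\omega_2$. Hence

$$\left|\bar Y_i-\bar Y_\lambda-\{\eta_i(\theta^c)-\eta_\lambda(\theta^c)\}\right|\le w_{i\lambda}\le4z\|d\|+4\omega .$$

This gives (b). It gives (a) because $\max_\lambda\eta_\lambda(\theta^c)=\max_{\ell\ne i}\eta_\ell(\theta^c)$. It gives (c) because $D_i^+\le\eta_i(\theta^c)-\eta_\lambda(\theta^c)+2w_{i\lambda}$.

Finally, take the least $n$ with $8\omega<\Delta$. Then

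$$B\le2R+\frac{64\sigma^2}{\Delta^2}\left\{t+\frac{2\sqrt R(\sqrt R+t)}{\rho}\right\}^2 .$$

For fixed $\alpha$, $R=O(\Lambda)$ and $t^2=O(\log k)$, which proves the budget bound. ∎

## EC.2. Proofs of Lemmas 1 and 2

**Lemma 1.** Put $S=(I+A)^{-1}$ and $W=(3I-S)/2\succeq I$. Gaussian integration gives

$$\int L^{3/2}d\gamma=(\det S)^{-1/4}(\det W)^{-1/2}\exp\left(\tfrac38\mu^\top W^{-1}\mu\right)\le e^{J/4}e^{3\|\mu\|^2/8}.$$

To bound the last factor, we compute a moment of $\xi$ in two ways. Unconditionally, $\mathrm Ee^{3\|\xi\|^2/8}=2^p$. Conditionally,

$$\mathrm E\left[e^{3\|\xi\|^2/8}\mid H\right]=\det(I-\tfrac34S)^{-1/2}\exp\left\{\tfrac38\mu^\top(I-\tfrac34S)^{-1}\mu\right\}.$$

Since $I-S\preceq A$,

$$\det(I-\tfrac34S)=4^{-p}\det\{I+3(I-S)\}\le4^{-p}e^{3J}.$$

The conditional moment is thus at least $2^pe^{-3J/2}e^{3\|\mu\|^2/8}$. Taking expectations gives $\mathrm Ee^{3\|\mu\|^2/8}\le e^{3J/2}$, and the lemma follows. ∎

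**Lemma 2.** We have $\mathrm{TV}(P,Q)=\mathrm E_Q(1-\int L\,d\nu)^+$. Because $\int L\,d\gamma=1$,

$$1-\int L\,d\nu\le\int(L-T)^+d\gamma+\int\min(L,T)\,d(\gamma-\nu).$$

Now $(L-T)^+\le L^{3/2}/\sqrt T$. Lemma 1 and (2) give $\mathrm{TV}(P,Q)\le e^{2J}/\sqrt T+TD$. Take $T=(e^{2J}/D)^{2/3}$. ∎

## EC.3. Proof of Theorem 2(a) and (b)

**Part (a).** Set all gradients to zero. Under $Q$, let $a_1=\Delta$ and $a_\ell=0$ for $\ell\ge2$. Under $P$, raise one uniformly chosen $a_\ell$, $\ell\ge2$, to $2\Delta$. System 1 is uniquely best under $Q$ and $(1,\Delta)$-dominated under $P$. The laws of the observations therefore have TV distance at least $1-2\alpha\ge1/2$.

Reveal $B$ outputs of every system in advance. Then

$$1\le4\,\mathrm{TV}(P,Q)^2\le\chi^2(P\|Q)=\frac{e^{4B\Delta^2/\sigma^2}-1}{k-1},$$

which proves (a).

**Part (b).** Since $\rho\ge1$, part (a) proves the claim when $\Lambda$ is below any fixed absolute constant. We may therefore assume that $\Lambda$ is large. In each of cases (i)–(iii), both $p$ and $k$ are then large.

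*Step 1: Parameters.* Define

$$\kappa=\min\{k,e^{p/40}\},\quad q=\min\left\{s,\left\lfloor\frac p{20\log\kappa}\right\rfloor\right\},\quad M=\left\lfloor\frac{\kappa^{0.9}}2\right\rfloor,\quad J=\frac{\log\kappa}{100}.$$

In all three cases $1\le q\le\kappa^{0.1}$. In case (ii), also $p\le\kappa^{0.1}$. It follows that

$$qM\le k-1,\qquad16q\log(20qM)\le p,\qquad\Lambda/4000\le qJ\le p. \tag{EC.1}$$

It suffices to derive a contradiction from

$$B\le\frac{(qJ)^2\sigma^2}{1000\rho^2\Delta^2}. \tag{EC.2}$$

Set $\tau=q\sqrt{J/(2p)}$ and $\varepsilon=5q\Delta/(p\tau)$, so that $\varepsilon^2=50\Delta^2/(pJ)$.

*Step 2: Random instances.* Draw independent vectors $v_{bj}\sim\gamma$ for $b\le q$ and $j\le M$. For each pair $(b,j)$, create a *reference system* with mean $\varepsilon v_{bj}^\top\theta$.

For each $b$, draw $\xi_b$ in one of two ways. It is *fresh* if it is an independent draw from $\gamma$. It is *copied* if it is chosen uniformly from $v_{b1},\dots,v_{bM}$. With $\bar\xi=q^{-1}\sum_b\xi_b$, put

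$$\eta_1(\theta)=\varepsilon\bar\xi^\top\theta-\Delta,\qquad\theta^c=\tau\bar\xi .$$

Any remaining systems have mean zero. Let $P_b$ be the law in which $\xi_1,\dots,\xi_b$ are copied and the rest are fresh.

Under $P_q$, system 1 is $(s,\Delta)$-dominated by the equal mixture of the copied reference systems. Thus $P_q\{1\in\mathcal I\}\le1/4$.

Under $P_0$, Chebyshev's inequality gives $\|\bar\xi\|^2\ge p/(2q)$ with probability at least $1-8/p$. With probability at least $19/20$,

$$\max_{b,j}v_{bj}^\top\bar\xi\le\|\bar\xi\|\sqrt{2\log(20qM)}.$$

On both events, (EC.1) bounds this maximum by $\|\bar\xi\|^2/2$. System 1 then exceeds every other system at $\theta^c$ by at least

$$\varepsilon\tau\|\bar\xi\|^2/2-\Delta\ge\Delta/4 .$$

Validity now gives, for large $p$,

$$P_0\{1\in\mathcal I\}-P_q\{1\in\mathcal I\}\ge\tfrac34\left(\tfrac{19}{20}-\tfrac8p\right)-\tfrac14\ge0.4. \tag{EC.3}$$

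*Step 3: The information in the observations.* Under every $P_b$, the vectors $\xi_1,\dots,\xi_q$ are marginally independent with law $\gamma$. Hence $\widehat\theta\sim\mathrm N(0,(1+\tau^2/q)I_p)$. Since $\tau^2/q\le1$, the event $\|\widehat\theta\|^2>4p$ has probability at most $2/p$.

Modify the procedure to stop without simulating on this event. The difference in (EC.3) remains at least $0.4-4/p$. The runs of each system now satisfy

$$\sum_t\|\widehat\theta+x_t\|^2\le8pB+2\rho^2pB\le10\rho^2pB .$$

Let the history contain $\widehat\theta$, the procedure's random seed, and all runs and outputs. Each design choice is a function of the earlier history, so it contributes no factor to the likelihood. With the other vectors held fixed, the likelihood in $\xi_b$ is proportional to $\exp(h^\top\xi_b-\xi_b^\top A\xi_b/2)$ for some $h$, where

$$A=\frac{\tau^2}{q^2}I_p+\frac{\varepsilon^2}{q^2\sigma^2}\sum_t(\widehat\theta+x_t)(\widehat\theta+x_t)^\top .$$

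The sum is over the runs of system 1. By (EC.2),

$$\operatorname{tr}A\le\frac J2+\frac{500\rho^2B\Delta^2}{q^2\sigma^2J}\le J. \tag{EC.4}$$

It remains to show that $\mathrm{TV}(P_0,P_q)\to0$ for this history as $\kappa\to\infty$, uniformly in the other parameters.

*Step 4: Cases (ii) and (iii).* Compare $Q=P_{b-1}$ with $P=P_b$. Enlarge the history by revealing all the vectors $v_{b'j}$ and all $\xi_{b'}$ with $b'\ne b$. These have the same joint law under $P$ and $Q$. Given them, $\xi_b$ has law $\gamma$ under $Q$. Under $P$, its law is the empirical measure $\nu$ of $v_{b1},\dots,v_{bM}$.

By (EC.4), the posterior density $L$ of $\xi_b$ under $Q$ satisfies Lemma 1. Bayes' formula gives $dP/dQ=\int L\,d\nu$.

In case (iii), $L$ is determined by $\widehat\theta$, the runs of system 1 and the other $\xi_{b'}$. Under $Q$, these are independent of $v_{b1},\dots,v_{bM}$. A variance bound gives (2) with $D=M^{-1/2}$.

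In case (ii), $L$ may depend on these vectors. However, $\log L$ is always a polynomial of degree at most two. Let $\mathcal C$ be the class of positivity sets of such polynomials. Then

$$\left|\int\min(L,T)\,d(\gamma-\nu)\right|=\left|\int_0^T(\gamma-\nu)\{L>y\}\,dy\right|\le T\sup_{F\in\mathcal C}|\gamma(F)-\nu(F)| .$$

The VC dimension of $\mathcal C$ is at most the dimension of this space of polynomials, $(p+1)(p+2)/2$. For a class of VC dimension $V$ and $M$ independent observations, the expected supremum is at most $C\sqrt{V/M}$ (Vershynin 2018, Theorem 8.3.23). Thus (2) holds with $D=Cp/\sqrt M$.

In both cases $D\le C\kappa^{-0.35}$. Apply Lemma 2 and sum over $b$:

$$\mathrm{TV}(P_0,P_q)\le2qe^{4J/3}D^{1/3}\le C\kappa^{1/10+1/75-7/60}=C\kappa^{-1/300}.$$

*Step 5: Case (i).* Here $q=1$, and $p$ may be arbitrarily large relative to $k$. We leave the reference gradients hidden. Write $Q=P_0$, $P=P_1$ and $v_j=v_{1j}$.

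The likelihood factors into a function of $\xi_1$ and one function of each $v_j$. Under $Q$, these vectors are therefore independent given the history. Let $L$ and $L_j$ be their posterior densities with respect to $\gamma$. The calculation in (EC.4) also applies to each reference system, so Lemma 1 holds for every $L_j$. The factorization gives

$$\frac{dP}{dQ}=\frac1M\sum_j\int LL_j\,d\gamma=\int L\,d\nu,\qquad d\nu=\frac1M\sum_jL_j\,d\gamma .$$

Fix $v\in\mathbb R^p$, and view $L_j(v)$ as a process indexed by the total number of runs made. It is the likelihood ratio of the history given $v_j=v$ against $Q$. It is therefore a $Q$-martingale that starts at 1, and it moves only when reference system $j$ is run. No two of these martingales move at the same step. Hence $N(v)=\sum_j\{L_j(v)-1\}$ has quadratic variation

$$[N(v)]=\sum_j[L_j(v)-1].$$

Burkholder's (1966) inequalities state that, for a martingale $X$ starting at zero, $\mathrm E|X|^{3/2}$ and $\mathrm E([X]^{3/4})$ agree up to absolute factors. Using them twice, together with subadditivity of $y\mapsto y^{3/4}$, gives

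$$\mathrm E|N(v)|^{3/2}\le C\sum_j\mathrm E|L_j(v)-1|^{3/2}.$$

Integrate in $v$ and apply Lemma 1 to get $\mathrm E\int|N|^{3/2}d\gamma\le CMe^{2J}$. By Jensen's inequality,

$$\mathrm E\int|N/M|\,d\gamma\le CM^{-1/3}e^{4J/3}\le C\kappa^{-0.28}.$$

So (2) holds with $D=C\kappa^{-0.28}$, and Lemma 2 gives $\mathrm{TV}(P_0,P_1)\le C\kappa^{-0.08}$.

In every case, the distance is below $0.4-4/p$ once $\Lambda$ exceeds an absolute constant. Hence (EC.2) is false, and (EC.1) proves (b). ∎

## EC.4. Proof of Theorem 2(c)

If $p<4$, the claim follows from (a). If $\log k<100p$, it follows from case (i) of (b), because resolution $(s,\Delta)$ implies resolution $(1,\Delta)$. Assume that $p\ge4$ and $\log k\ge100p$, and put $M=k-1$.

Take $\theta^c=0$ and $\eta_1\equiv\Delta$. Under $Q$, each other system has mean $\beta_j^\top\theta$, with the $\beta_j$ drawn independently from $\pi=\mathrm N(0,(\Delta/p)^2I_p)$. Under $P$, one of them, chosen uniformly, has constant mean $2\Delta$ instead. As in (a), $\mathrm{TV}(P,Q)\ge1/2$.

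The bounds below hold for each design satisfying (1), so we condition on the design. Given $\widehat\theta=Z$, let $Q_j$ be the law of system $j$'s outputs under $Q$. Let $P_j$ be their law when the mean is $2\Delta$.

Let $\pi'$ be $\pi$ shifted by $2\Delta Z/\|Z\|^2$. Apply data processing to $\pi'\otimes P_j$ and the joint law under $Q$ of $\beta_j$ and the outputs. This gives

$$\mathrm{KL}(P_j\|Q_j)\le\frac{2p^2}{\|Z\|^2}+\frac{\Delta^2}{2\sigma^2}\sum_t\left\{\frac{4(Z^\top x_t)^2}{\|Z\|^4}+\frac{\|Z+x_t\|^2}{p^2}\right\}.$$

The design is independent of $Z$, and $\mathrm E\|Z\|^{-2}=1/(p-2)\le2/p$. Rotation invariance and (1) therefore give

$$\mathrm E\,\mathrm{KL}(P_j\|Q_j)\le K:=4p+\frac{5\rho^2B\Delta^2}{p\sigma^2}.$$

Let $L_j=dP_j/dQ_j$. Given $Z$, the $L_j$ are independent with mean one under $Q$, and $dP/dQ$ is their average. Truncate them at $T=\sqrt M$. Each truncated variable has variance at most $T$, so

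$$\mathrm{TV}(P,Q)\le\frac1M\sum_j\mathrm E\,P_j\{L_j>T\}+\sqrt{T/M}\le\frac{2(K+1)}{\log M}+M^{-1/4}.$$

The last step uses Markov's inequality and $\mathrm E_{P_j}(\log L_j)^+\le\mathrm{KL}(P_j\|Q_j)+1$.

Since $M^{-1/4}\le1/4$, we get $K+1\ge(\log M)/8$. With $\log k\ge100p\ge400$, this yields $B\ge p\sigma^2\log k/(100\rho^2\Delta^2)$. ∎

## EC.5. Proof of Proposition 1

Take zero gradients, $a_1=0$ and $a_2=\Delta$, and let all other intercepts tend to $-\infty$. Up to an event of vanishing probability, IOU-C retains system 1 whenever $w_{12}^{(1)}\ge\Delta$ and $\bar Y_2-\bar Y_1<\Delta$. Here $w_{12}^{(1)}$ is its width due to CID effects. The second event has probability $1/2$ and is independent of the regression. It thus suffices to show that $\Pr\{w_{12}^{(1)}\ge\Delta\}\ge3/4$ when $B$ is below the stated bound.

The regression gives $\widehat\beta_1-\widehat\beta_2\sim\mathrm N(0,2\sigma^2S)$, where $S$ is the inverse of the centered design's Gram matrix. By (1), $\operatorname{tr}S^{-1}\le\rho^2pB$. Hence

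$$\operatorname{tr}S\ge\frac p{\rho^2B},\qquad\lambda_{\max}(S)\ge\frac1{\rho^2B}.$$

For the all-in version, evaluate equation (16) of Song and Nelson along a leading eigenvector of $S$. Choose the sign that makes its linear term nonpositive. This gives

$$w_{12}^{(1)}\ge\left\{2\sigma^2\chi^2_{(k-1)p,\alpha_{11}}\,\chi^2_{p,\alpha_{12}}\,\lambda_{\max}(S)\right\}^{1/2}\ge\frac{\sigma p}{3\rho}\sqrt{\frac{2(k-1)}B}.$$

We used $\alpha_{11},\alpha_{12}\le2\alpha\le1/2$ and the fact that the median of $\chi^2_r$ is at least $r/3$.

For the plug-in version, each coordinate of a joint quantile is at least the corresponding marginal quantile. Thus $w_{12}^{(1)}\ge\Phi^{-1}(3/4)\|\widehat\beta_1-\widehat\beta_2\|$.

Let $X=\|\widehat\beta_1-\widehat\beta_2\|^2/(2\sigma^2\operatorname{tr}S)$. It is a convex combination of independent $\chi_1^2$ variables, so $\mathrm Ee^{-25X}\le51^{-1/2}$. Hence $\Pr\{X\le1/50\}\le\sqrt{e/51}<1/4$. With probability at least $3/4$, therefore, $w_{12}^{(1)}\ge c\sigma\sqrt{p/B}/\rho$. Both claims follow. ∎
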